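# Learning with Unknown Value-Preserving State Abstractions in Polynomial Time from a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

State abstraction lets a hierarchical reinforcement learner ignore most of its state variables, but the programmer normally has to say which ones. We show that the programmer can be spared this task when the learner has a simulator that can be started from any assignment to the variables. Suppose that, for each choice point and option of a partial program, the optimal Q-function has some unknown abstraction with at most $M$ abstract states. The abstraction may be a subset of the variables or a set of modular linear combinations of them; shallow decision trees are also covered. We give an algorithm that finds a policy within $\epsilon$ of hierarchically optimal at every state, in time polynomial in $M$, $1/\epsilon$, the effective horizon, and the numbers of variables, values per variable, choice points and options. The abstraction need not preserve rewards, transitions, or the values of other policies. For subsets of variables, the algorithm also returns explicit abstract tables. The main tool is a way to compress a value function that adds an arbitrarily small amount to its distance from every such abstract function at once. We also show that the number of simulator calls becomes superpolynomial if only visited states can be simulated, or if the abstraction preserves only the optimal policy.

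## 1 Introduction

A courier at a junction needs to know where she is and where the parcel is going. She could attend to thousands of other things, and nobody gives her a list of the ones that matter. *State abstraction* removes such details from a decision problem, and it is *safe* when optimal behavior survives their removal, an idea that goes back to Amarel [1]. A small safe abstraction can reduce the cost of learning exponentially. This paper asks whether an agent can obtain that reduction merely because the abstraction exists.

The question is especially pressing in hierarchical reinforcement learning, where each subroutine has its own relevant variables. Dietterich's MAXQ [7] splits the value function into two parts and abstracts them separately. Andre and Russell [2] use three parts for programmable hierarchical abstract machines (PHAMs). They give conditions under which abstraction preserves *hierarchical optimality*, meaning optimality among all completions of a partial program. In both systems the user supplies the abstractions, and Andre and Russell close by asking for a way to find them automatically. The difficulty is a circularity: one of their conditions refers to the optimal policy, which is what the abstraction is supposed to help us find.

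Once an abstraction that preserves the optimal Q-function is given, aggregated dynamic programming solves the problem [14, 17, 20]. Finding one is less well understood. Structured dynamic programming [3] works from a factored model and tracks every variable that affects an intermediate value function. The G algorithm [5], U-Tree [18] and the method of Jong and Stone [15] select variables by statistical tests, without a polynomial guarantee. More recent methods estimate exogenous components [8] or differences of Q-values [4]. Efroni et al. [9] prove sample bounds when the irrelevant variables evolve independently of the agent, and Golowich et al. [12] do so for block MDPs decoded by shallow decision trees. These two algorithms need no simulator, but they restrict the dynamics, and their running times have the form $n^{O(w)}$ for $w$ relevant variables out of $n$, or trees of depth $w$. Xie and Jiang [22] need only exploratory data and a candidate class containing the optimal Q-function, but they enumerate the class. Assumptions on the optimal Q-function alone are often too weak: even if it is linear in *known* features, planning with a simulator can take exponentially many calls [21].

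We show that for unknown state abstractions, an assumption on the optimal Q-function alone is enough for polynomial time, provided that the simulator lets the learner set the variables. To our knowledge no earlier algorithm has this guarantee, even for a flat MDP whose optimal Q-function depends on $O(\log n)$ of $n$ binary variables. In particular, if there is a three-part abstraction with tables of size $T$, our learner runs in time polynomial in $T$ without being shown any of the three parts.

Section 2 states the model. Section 3 develops a compression step that is as stable as aggregation by the right abstraction, although it does not know which abstraction is right. It combines the Fourier algorithm of Goldreich and Levin [11] and Kushilevitz and Mansour [16] with a positivity argument of the kind used in Delsarte's linear programming bound [6]. Section 4 describes the abstractions covered. Section 5 gives the learning algorithm and shows how to recover the relevant variables. Section 6 shows that two natural weakenings of our assumptions make polynomial learning impossible.

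## 2 Background

A partial program leaves some decisions open at *choice points*. Running it in an MDP gives a joint semi-Markov decision process (SMDP), whose optimal policies are the hierarchically optimal completions [2].

Let $C$ be the set of choice points, each with at most $A$ options. A joint state is a pair $\omega=(c,x)$, where $x$ lists the environment and machine variables at $c$. There are at most $n$ variables, each with between $2$ and $d$ values. We number the values arbitrarily, so that $x$ lies in a group
$$G_c=\mathbb Z_{d_1}\times\mathbb Z_{d_2}\times\cdots$$
under coordinatewise addition. The dynamics need not respect this group structure.

Taking option $a$ at $\omega$ yields a reward $R$, a number $N\ge0$ of primitive steps, and either termination or a next state $\omega'=(c',x')$. With discount factor $\beta\in(0,1]$,
$$Q^*(\omega,a)=E\big[R+\beta^N V^*(\omega')\big],\qquad V^*(\omega)=\max_a Q^*(\omega,a).$$
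All functions of the state are zero at termination. We make three assumptions.

1. **Simulator.** Every $x\in G_c$ is a legal state at $c$. The learner can draw an independent sample of $(R,N,\omega')$ for any $(c,x,a)$ at unit cost.
2. **Scale.** $|R|\le1$ and $|Q^*|\le1$.
3. **Horizon.** There are numbers $\xi(c)\in[1,H]$ such that $E[\beta^N\xi(c')]\le\xi(c)-1$ for every $(c,x,a)$. The learner knows $H$.

The third assumption covers episodic problems with at most $H$ choices, if the number of choices made so far is included in $c$. It also covers discounted programs whose transitions with $N=0$, such as subroutine calls, form an acyclic graph on $C$. If paths in that graph have at most $D$ vertices, let $\xi(c)$ be $D/(1-\beta)$ plus the number of vertices on the longest path from $c$. Then $H=2D/(1-\beta)$ suffices.

We will use one standard consequence. For a stationary, possibly randomized, policy $\pi$,
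$$V^*(\omega)-E_{a\sim\pi}Q^*(\omega,a)\le s\ \text{ for all }\omega\quad\Longrightarrow\quad V^*-V^\pi\le sH. \tag{1}$$
Indeed, $V^*-V^\pi$ is the expected discounted sum of the one-step shortfalls. Telescoping Assumption 3 bounds the expected discounted number of choices by $H$.

Finally, we need some Fourier analysis on a group $G=G_c$. Its characters are the functions $\chi(y)=\exp(2\pi i\sum_j k_jy_j/d_j)$. We write $\hat u(\chi)=E[u\bar\chi]$, where expectations over $G$ are uniform. Running times count arithmetic operations. The following lemma is due to [11, 16]; we include the argument because our function values are noisy.

**Lemma 1 (Large Fourier coefficients)** *Suppose that a procedure, on input $y\in G$, returns a number in $[-L,L]$ with mean $u(y)$, independently on each call. Using time and calls polynomial in $n,d,L,1/\tau$ and $\log(1/\delta)$, one can find a real function $g$ with at most $8L^2/\tau^2$ nonzero Fourier coefficients, each of modulus at most $L$, such that with probability at least $1-\delta$,*
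$$|\hat g(\chi)-\hat u(\chi)|\le\tau\quad\text{for every }\chi .$$

*Proof.* For a character $\chi'$ of the first $j$ coordinates, let $W(\chi')$ be the sum of $|\hat u(\chi)|^2$ over all $\chi$ that extend $\chi'$. By Parseval's identity,
$$W(\chi')=E_{y,y',z}\big[u(y,z)\,u(y',z)\,\chi'(y'-y)\big],$$
where $y,y'$ range over the first $j$ coordinates and $z$ over the rest. Two independent calls give a bounded unbiased estimate of this quantity.

For $j=1,2,\dots$, extend each surviving character in all possible ways and estimate $W$ to within $\tau^2/4$. Keep those whose estimate is at least $\tau^2/2$. The weights at each level sum to at most $L^2$, so at most $4L^2/\tau^2$ characters survive when the estimates are accurate. If more survive, stop and return $0$.

Every extension of a discarded character has $|\hat u(\chi)|<\tau$. Estimate the coefficients of the final survivors to within $\tau$ by sample averages, and take the real part of the resulting function. Since $u$ is real, this preserves the error bound and at most doubles the number of terms. Hoeffding's inequality and a union bound give the stated cost. ∎

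## 3 Value Function Compression

Suppose that a Bellman backup has produced a function $F$ within $e$ of $Q^*$. We must replace $F$ by a short description, since nested backups otherwise take exponential time. Although $Q^*$ ignores most variables, $F$ need not. For example, a variable that selects among successors of equal optimal value cancels from the backup of $Q^*$, but not from the backup of an approximation to it.

The obvious remedy is to fit the closest abstract function to $F$ in the maximum norm. The fit is within $e$ of $F$, which only guarantees that it is within $2e$ of $Q^*$. This factor of two overwhelms the contraction in the Bellman equation. We need a factor of one, as in Gordon's averagers [14], and we need it for all candidate abstractions together.

**Definition 1 ($M$-neighborhood)** *For $M\ge1$, an $M$-neighborhood of $x\in G$ is a set*
$$x+B-B=\{x+b-b' : b,b'\in B\},$$
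*where $B\subseteq G$ and $|B|\ge|G|/M$.*

For example, let $J$ be a set of variables with at most $M$ joint values, and let $B$ contain the vectors that vanish on $J$. Then $x+B-B$ is the set of states that agree with $x$ on $J$.

We will arrange that the compressed value at $x$ lies, up to rounding, within the range of $F$ on *every* $M$-neighborhood of $x$. There are too many neighborhoods to examine, so we relax them to a convex set of weighting functions:
$$\mathcal P=\Big\{1+\sum_\chi\lambda_\chi\operatorname{Re}\chi\ :\ \lambda_\chi\ge0,\ \sum_\chi\lambda_\chi\le M\Big\}.$$
The relaxation retains the property we need, which is that each of its members overlaps every true neighborhood.

**Lemma 2 (Overlap)** *Let $|B|\ge|G|/M$, and let $q(y)=|G|\Pr(b-b'=y)$ for independent uniform $b,b'\in B$. Then $q$ vanishes outside $B-B$, $0\le q\le M$, $E[q]=1$, and $q\in\mathcal P$. Moreover, $E[pq]\ge1$ for every $p\in\mathcal P$.*

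*Proof.* The first three claims follow from the definition and from $\Pr(b-b'=y)\le1/|B|$. The Fourier coefficients are $\hat q(\chi)=|E\chi(b)|^2\ge0$. The constant coefficient is $1$, and the coefficients sum to $q(0)\le M$. As $q$ is real,
$$q=1+\sum_{\chi\ne1}\hat q(\chi)\operatorname{Re}\chi\in\mathcal P.$$
Finally, $E[pq]=1+\sum_\chi\lambda_\chi\hat q(\chi)\ge1$. ∎

Members of $\mathcal P$ can take negative values, which we penalize. Write $p_+=\max(p,0)$ and $p_-=\max(-p,0)$. For a real function $g$ and a point $x$, define
$$\Phi(p)=E_y\big[p(y)\,g(x+y)\big]+2M\,E[p_-^2],\qquad \phi(g,x)=\min_{p\in\mathcal P}\Phi(p). \tag{2}$$
Throughout the paper, set
$$\kappa=\frac1{8M},\qquad \tau=\frac1{16M^2}.$$

**Lemma 3 (Separation)** *Let $u:G\to[0,1]$, and let $g$ be real with $|\hat g(\chi)-\hat u(\chi)|\le\tau$ for all $\chi$.*

*(a) If $u\le\kappa$ on some $M$-neighborhood of $x$, then $\phi(g,x)\le2\kappa$.*

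*(b) If $u\ge1-\kappa$ on some $M$-neighborhood of $x$, then $\phi(g,x)\ge5\kappa$.*

*Proof.* For $p\in\mathcal P$, replacing $g$ by $u$ changes $\Phi(p)$ by at most $(M+1)\tau\le\kappa$. Let $q$ be the function of Lemma 2 for the neighborhood in question.

In case (a), take $p=q$. There is no penalty and $E[q(y)u(x+y)]\le\kappa$, so $\Phi(q)\le2\kappa$.

In case (b), $u(x+y)\ge(1-\kappa)q(y)/M\ge7\kappa\,q(y)$ for every $y$. Since $u\le1$, every $p\in\mathcal P$ satisfies
$$E[p(y)u(x+y)]\ \ge\ 7\kappa\,E[p_+q]-E[p_-]\ \ge\ 7\kappa-E[p_-],$$
where the second step uses $E[p_+q]\ge E[pq]\ge1$. Also $2Mt^2-t\ge-\kappa$ for every real $t$. Hence $\Phi(p)\ge7\kappa-\kappa-\kappa=5\kappa$. ∎

The function $g$ can be a poor approximation to $u$ at the point $x$ itself. Lemma 3 nevertheless applies at every $x$. This matters because the dynamics may concentrate on an exponentially small set of states.

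Problem (2) has exponentially many unknowns. We solve it by the Frank–Wolfe method [10], using Lemma 1 to find each descent direction. The idea of using that lemma inside a convex optimization is taken from Gopalan, Kalai and Klivans [13].

**Lemma 4 (Evaluation)** *Let $g$ be real and given by $r$ Fourier coefficients of modulus at most $1$. For any $x$, one can estimate $\phi(g,x)$ to within $\kappa$, with probability at least $1-\delta$, in time polynomial in $n,d,r,M$ and $\log(1/\delta)$.*

*Proof.* The set $\mathcal P$ is the convex hull of $1$ and the functions $1+M\operatorname{Re}\chi$. Any two of its members differ by at most $2M$ pointwise. The gradient of $\Phi$ at $p$ is $\nabla(y)=g(x+y)-4Mp_-(y)$, and for every real function $h$,
$$\Phi(p)+E[\nabla h]\ \le\ \Phi(p+h)\ \le\ \Phi(p)+E[\nabla h]+2M\,E[h^2]. \tag{3}$$

Start with $p=1$. At each step, $\nabla$ can be evaluated explicitly and is bounded by $r+4M^2$. Apply Lemma 1 to it with accuracy $\kappa/(12M)$. Let $s=1+M\operatorname{Re}\chi$ for the character whose estimated coefficient has the most negative real part, or let $s=1$ if none is negative. Then $E[\nabla s]$ is within $\kappa/6$ of its minimum over $\mathcal P$. By the left side of (3),
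$$E[\nabla(s-p)]\le-\big(\Phi(p)-\phi(g,x)\big)+\kappa/6 .$$

Replace $p$ by $p+\eta(s-p)$, where $\eta=\kappa/(48M^3)$. By the right side of (3), the excess $\Delta=\Phi(p)-\phi(g,x)$ becomes at most
$$(1-\eta)\Delta+\eta\kappa/6+8M^3\eta^2=(1-\eta)\Delta+\eta\kappa/3 .$$
Initially $\Delta\le M$, because the coefficients of $g$ have modulus at most $1$. After $\lceil\eta^{-1}\ln(6M/\kappa)\rceil$ steps, $\Delta\le\kappa/2$.

Each step adds at most one term to $p$, so evaluating $p$ takes polynomial time throughout. Finally, estimate $\Phi(p)$ to within $\kappa/2$ by sampling $y$. Divide the failure probability $\delta$ among the steps and this last estimate. ∎

We can now define the two operations. Let $F$ be any randomized procedure from $G$ to the reals, with independent calls. Fix $\gamma\in(0,1]$ and an evenly spaced grid $\Gamma$ of $O(1/\gamma)$ points in $[-1,1]$, including both endpoints, with spacing at most $\gamma$.

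- **Compress$(F)$.** For each $v\in\Gamma$, apply Lemma 1 with accuracy $\tau$ to $u_v(y)=\Pr(F(y)>v)$, using the indicator of $F(y)>v$ as the sample. The resulting functions $g_v$ form the *sketch*.
- **Decode$(x)$.** For each $v\in\Gamma$, estimate $\phi(g_v,x)$ by Lemma 4. Say that $v$ *passes* if the estimate is at most $3\kappa$. Return the least $v$ that passes, or $1$ if none does.

Each application of either lemma is given failure probability $\delta/|\Gamma|$.

**Theorem 1 (Compression without amplification)** *Compress uses time and calls to $F$ polynomial in $n,d,M,1/\gamma$ and $\log(1/\delta)$. Decode uses time polynomial in the same quantities and never calls $F$. With probability at least $1-\delta$, the sketch has the following property, simultaneously for all $x\in G$, $z\in[-1,1]$ and $e\ge0$. If*
$$\Pr\big(|F(y)-z|>e\big)\le\kappa\quad\text{for every $y$ in some $M$-neighborhood of $x$},$$
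*then*
$$\Pr\big(|\mathrm{Decode}(x)-z|>e+\gamma\big)\le\delta .$$

*Proof.* The costs follow from Lemmas 1 and 4. With probability at least $1-\delta$, every $g_v$ satisfies the hypothesis of Lemma 3 for $u_v$. Fix such a sketch. With probability at least $1-\delta$, all estimates in a given call to Decode are accurate to within $\kappa$.

If $v\ge z+e$, then $u_v\le\kappa$ on the neighborhood, so $v$ passes. If $v<z-e$, then $u_v\ge1-\kappa$ on the neighborhood, so the estimate is at least $4\kappa$ and $v$ fails. The output is therefore at least $z-e$.

If $z+e\le1$, some grid point in $[z+e,\,z+e+\gamma]$ passes, and the output is at most that point. Otherwise the output is at most $1<z+e$. ∎

## 4 Hidden State Abstractions

Theorem 1 suggests a weak notion of what it means for an abstraction to exist.

**Definition 2 (Locality)** *A function $f$ on $G$ is $(M,\alpha)$-local if every $x$ has an $M$-neighborhood on which $f$ differs from $f(x)$ by at most $\alpha$. A Q-function is $(M,\alpha)$-local if $x\mapsto Q((c,x),a)$ is $(M,\alpha)$-local for every $c$ and $a$.*

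The neighborhood may vary with the choice point, the option and the state. The neighborhoods need not form a partition or have short descriptions. For a set $J$ of variables, write $\operatorname{size}(J)=\prod_{j\in J}d_j$.

**Theorem 2** *(a) Suppose that each $x$ has a set $J(x)$ of size at most $M$ such that $f(y)=f(x)$ whenever $y$ agrees with $x$ on $J(x)$. Then $f$ is $(M,0)$-local.*

*(b) If $f(x)$ depends only on the image of $x$ under a homomorphism into a group of order at most $M$, then $f$ is $(M,0)$-local.*

*(c) The sum of an $(M_1,\alpha_1)$-local function and an $(M_2,\alpha_2)$-local function is $(M_1M_2,\alpha_1+\alpha_2)$-local.*

*Proof.* For (a), let $B$ be the subgroup of vectors vanishing on $J(x)$. For (b), let $B$ be the kernel. In both cases $B-B=B$, and $B$ has index at most $M$.

For (c), let $B_1$ and $B_2$ be the sets for the two functions at $x$. The average of $|B_1\cap(B_2+t)|$ over $t\in G$ is $|B_1||B_2|/|G|$. Some set $B=B_1\cap(B_2+t)$ therefore has at least $|G|/(M_1M_2)$ elements. Its difference set lies in both $B_1-B_1$ and $B_2-B_2$. ∎

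Part (a) covers ordinary feature subsets. It also covers decision trees of depth $w$, with $M=d^w$. Part (b) covers relative coordinates, such as the offset of a taxi from its target modulo the width of the grid.

Part (c) covers value decompositions. The R-, SSP- and E-equivalence conditions of Andre and Russell [2] are designed to ensure that
$$Q^*=Q_r^*+Q_c^*+Q_e^*,$$
where each component, at a given choice point and option, depends on its own subset of the variables. Whenever such a decomposition exists with subsets of size at most $T$, the function $Q^*$ is $(T^3,0)$-local. We use only this consequence, and not their conditions on transitions, rewards, or non-optimal policies.

## 5 The PHAM-HA learning algorithm

The algorithm, PHAM-HA (for "hidden abstraction"), is value iteration with Compress applied after each backup. Its inputs are $M$, $H$ and $\epsilon,\delta\in(0,1)$. It does not need $\alpha$. Set
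$$\gamma=\frac{\epsilon}{9H^2},\qquad K=\Big\lceil H\ln\frac1\gamma\Big\rceil,\qquad m=\Big\lceil\frac{8\ln(16M)}{\gamma^2}\Big\rceil,\qquad \delta'=\min\Big\{\frac{\gamma}{2A},\frac{\delta}{K|C|A}\Big\}.$$
Each iterate $Q_k$ is a randomized procedure with outputs in $[-1,1]$, using fresh randomness on every call. Let $Q_0=0$. For $k=0,\dots,K-1$, and for each choice point $c$ and option $a$, do the following.

- Let $F(x)$ be the procedure that calls the simulator $m$ times at $(c,x,a)$ and returns the average of $R+\beta^N\max_{a'}Q_k(\omega',a')$.
- Run Compress$(F)$ with parameters $M,\gamma,\delta'$.
- Let $Q_{k+1}((c,x),a)$ be Decode$(x)$ on the resulting sketch.

The final policy evaluates $Q_K$ for each option and takes the best.

**Theorem 3 (Learning with an unknown abstraction)** *Suppose that Assumptions 1–3 hold and that $Q^*$ is $(M,\alpha)$-local. PHAM-HA runs in time polynomial in*
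$$M,\ n,\ d,\ |C|,\ A,\ H,\ 1/\epsilon,\ \log(1/\delta).$$
*With probability at least $1-\delta$, its output has both of the following properties.*

*(a) For every $(\omega,a)$, a call to $Q_K(\omega,a)$ is within $H\alpha+\epsilon$ of $Q^*(\omega,a)$ with probability at least $1-\delta$.*

*(b) The final policy $\pi$ satisfies $V^\pi(\omega)\ge V^*(\omega)-2H^2\alpha-\epsilon$ at every joint state.*

*Each decision of $\pi$ takes polynomial time and makes no simulator calls.*

*Proof.* The cost of evaluating $Q_k$ does not grow with $k$, because Decode uses only the latest sketch. Theorem 1 therefore gives the running times. Conditional on the earlier sketches, calls to $F$ are independent. With probability at least $1-\delta$, all of the at most $K|C|A$ sketches have the property in Theorem 1. Assume that they do.

Let $\rho=\alpha+3\gamma$ and $b_k=\rho+(1-1/H)^k$. We show by induction that, for all $c,x,a$,
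$$\Pr\Big(\big|Q_k((c,x),a)-Q^*((c,x),a)\big|>b_k\,\xi(c)\Big)\le\delta'. \tag{4}$$
This holds for $k=0$, since $b_0\xi(c)\ge1$.

Assume (4) for $k$, and fix $c$ and $a$. At a nonterminal successor $\omega'$, the quantity $\max_{a'}Q_k(\omega',a')$ is within $b_k\xi(c')$ of $V^*(\omega')$ except with probability $A\delta'$, and it is always within $2$. The Bellman equation and Assumption 3 give, for every $y$,
$$\big|E\,F(y)-Q^*((c,y),a)\big|\ \le\ b_k\,E[\beta^N\xi(c')]+2A\delta'\ \le\ b_k(\xi(c)-1)+\gamma .$$
The samples averaged by $F$ lie in $[-2,2]$. By Hoeffding's inequality, $F(y)$ is within $\gamma$ of its mean except with probability $2\exp(-m\gamma^2/8)\le\kappa$.

Now fix $x$ and let $z=Q^*((c,x),a)$. For every $y$ in the neighborhood supplied by Definition 2,
$$\Pr\big(|F(y)-z|>b_k(\xi(c)-1)+2\gamma+\alpha\big)\le\kappa .$$
By Theorem 1, except with probability $\delta'$ the error of $Q_{k+1}$ at $x$ is at most
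$$b_k(\xi(c)-1)+\rho\ =\ \rho\,\xi(c)+(1-1/H)^k(\xi(c)-1)\ \le\ b_{k+1}\,\xi(c).$$
The last step uses $\xi(c)\le H$. This proves (4).

Since $(1-1/H)^K\le\gamma$, the final error bound is $H(\alpha+4\gamma)$, which gives (a). At any state, the greedy choice has shortfall at most $2H(\alpha+4\gamma)$ unless one of its evaluations fails. Failures contribute at most $2A\delta'\le\gamma$ in expectation. By (1), the loss is at most
$$2H^2(\alpha+4\gamma)+H\gamma\ \le\ 2H^2\alpha+\epsilon .\qquad∎$$

The term $2H^2\alpha$ has the same order as the classical bound for value iteration with a *given* approximate aggregation [20].

Locality is needed only up to a potential that the learner can sample. Suppose that $\Psi(\omega)$ has an unbiased sampler $\tilde\Psi(\omega)$ with values in $[-1,1]$, and that $Q^*-\Psi$ is $(M,\alpha)$-local. Use the shaped reward $(R+\beta^N\tilde\Psi(\omega')-\tilde\Psi(\omega))/3$, as in [19]. Every policy's value becomes $(V^\pi-\Psi)/3$, so running the algorithm with accuracy $\epsilon/3$ again gives (b). In an episodic problem with returns in $[-1,1]$, we can let $\Psi$ be the value of any fixed completion and sample it by a rollout. This cancels every additive reward stream that the choices cannot influence, however many variables it involves.

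PHAM-HA never commits to an abstraction while it learns, and this is how it avoids the circularity described in Section 1. Once learning is over, the abstraction can be read off. Let $J_{c,a}$ be the set of variables on which $Q^*((c,\cdot),a)$ depends. Call a set $J$ *safe at $c$* if, for each assignment to $J$, some one option is optimal at all states $(c,x)$ with that assignment. This is the requirement on the optimal policy in [2]. As Dietterich [7] observed, a safe set can omit variables that affect the value.

**Theorem 4 (Identifying the abstraction)** *Suppose that Assumptions 1–3 hold and that $\operatorname{size}(J_{c,a})\le M$ for all $c,a$. The following can be computed with probability at least $1-\delta$, in time polynomial in the parameters of Theorem 3.*

*(a) Sets $\tilde J_{c,a}\subseteq J_{c,a}$, and tables $\tilde Q$ indexed by them, such that $|\tilde Q-Q^*|\le\epsilon/(4H)$ everywhere.*

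*(b) If also $\operatorname{size}(\bigcup_aJ_{c,a})\le M$ for all $c$, a deterministic policy that is within $\epsilon$ of hierarchically optimal at every state, and whose table at each choice point is no larger than that of the smallest safe set there.*

*Proof.* Let $\zeta=\epsilon/(4H)$ and $\theta=\zeta/(3n)$. Apply Theorem 3 with $\alpha=0$ and accuracy $\theta$. Choose its failure probability so small that, with probability at least $1-\delta/2$, all of the polynomially many evaluations below are accurate to within $\theta$.

For each $(c,a)$, draw $\lceil M\ln(2M|C|A/\delta)\rceil$ uniform points of $G_c$ and evaluate $Q_K$ at each. With probability at least $1-\delta/2$, every such sample contains all assignments to its set $J_{c,a}$.

Start with $\tilde J_{c,a}=\emptyset$. Suppose that two sample points agree on $\tilde J_{c,a}$ and their estimates differ by more than $2n\theta$. Move from one to the other, changing one variable at a time and evaluating each intermediate point. Some step changes the estimate by more than $2\theta$, so it changes $Q^*$. The variable changed at that step lies in $J_{c,a}\setminus\tilde J_{c,a}$; add it. After at most $n$ additions, no such pair remains.

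For each assignment to $\tilde J_{c,a}$, store the estimate at any sample point with that assignment. Every state agrees on $J_{c,a}$ with some sample point, whose estimate is within $2n\theta$ of the stored one. The error is thus at most $2n\theta+\theta\le\zeta$. This proves (a).

For (b), let $I_c=\bigcup_a\tilde J_{c,a}$. Call $J\subseteq I_c$ *adequate* if, for each assignment to $J$, some one option is within $2\zeta$ of maximizing $\tilde Q$ on all extensions of that assignment to $I_c$. The set $I_c$ is adequate. It has at most $\log_2M$ members, so we can test all its subsets and select an adequate one of least size. The corresponding policy has one-step shortfall at most $4\zeta$, and by (1) it loses at most $\epsilon$.

It remains to compare with a safe set $J^\circ$. Given an assignment to $J^\circ\cap I_c$, fix the variables of $J^\circ\setminus I_c$ arbitrarily. One option is optimal at all states consistent with these values, and so it is within $2\zeta$ of maximizing $\tilde Q$ at all of them. These states include every extension of the assignment to $I_c$. Hence $J^\circ\cap I_c$ is adequate, and the selected set has size at most $\operatorname{size}(J^\circ)$. ∎

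## 6 Lower Bounds

One might hope to do without setting variables, or to assume only that the optimal *policy* has a small abstraction. Neither is possible in general, and polynomial dependence on $M$ is also necessary. Say that a learner *solves* a family of problems if, on each member, it outputs with probability at least $1/2$ a policy that is within $1/8$ of optimal at every state. The output policy may not call the simulator.

**Theorem 5** *Let $w\ge1$ and $M=2^w$. Each of the following bounds holds for a family of deterministic problems with binary variables and at most two options per choice point, satisfying Assumptions 2 and 3.*

*(a) Under the hypotheses of Theorem 4, a learner can need $M/2-1$ simulator calls, with $n=w$ and $|C|=H=1$.*

*(b) If the simulator accepts only a start state and states returned by earlier calls, a learner can need $M^{\log_2M}/2-1$ calls, with $n=wM$ and $|C|=H=w^2+1$. This is so even though some set of $w$ variables determines the rewards and its own transitions, and hence determines $Q^*$.*

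*(c) With an unrestricted simulator, but with locality replaced by the promise that some optimal policy reads no variables at all, a learner can need $2^{n-1}-1$ calls, with $|C|=H=n+1$.*

*Proof.* Take $\beta=1$. In each case we give a family indexed by a secret $\sigma\in\Sigma$, together with a reference problem, with two properties. First, every permitted call is answered as in the reference problem by all but at most one member. Second, no policy is within $1/8$ of optimal for two members.

These properties imply the bound $|\Sigma|/2-1$. Fix the random bits of a learner that makes at most $t$ calls, and run it on the reference problem. The run is identical on all but $t$ members, and its output is correct for at most one. The learner therefore succeeds on at most $t+1$ members. Averaging over its random bits gives $t+1\ge|\Sigma|/2$. In each construction below, the reference problem is obtained by replacing the reward of $1$ with $0$.

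(a) Let $\Sigma=\{0,1\}^w$. There is a single decision. One option pays $1/2$. The other pays $1$ at $x=\sigma$ and $0$ elsewhere. A successful policy takes the second option with probability at least $3/4$ at $\sigma$ and at most $1/4$ elsewhere, so it determines $\sigma$.

(b) There are $w$ blocks of $M$ bits, all initially $1$. The bits in each block are indexed by $\{0,1\}^w$. The program passes through one choice point for each pair $(j,i)$ with $1\le j,i\le w$. At that point, option $a\in\{0,1\}$ clears every bit of block $j$ whose index has $i$th digit different from $a$.

The secret $\sigma$ marks one bit in each block, so $|\Sigma|=M^w$. A final step pays $1$ if all the marked bits are set, and all other rewards are zero. Each bit evolves independently of the others, so the $w$ marked bits form the required abstraction. Every state reachable at the final step has exactly one set bit per block, and it is rewarded under exactly one secret. The optimal value at the start is $1$, and no policy can reach two different final states each with probability at least $7/8$.

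(c) Let $\Sigma=\{0,1\}^n$. The $i$th choice writes the bit $x_i$, and a final step pays $1$ if $x=\sigma$. Writing $\sigma_i$ at the $i$th choice point is optimal at every state. Each call tests at most one secret, and a policy can end at only one secret with probability at least $7/8$. ∎

The problems in (b) meet the hypotheses of Theorem 4 as soon as their variables can be set. The ability to set variables therefore reduces their cost from superpolynomial to polynomial.

## 7 Conclusions and Future Work

Given a simulator whose variables can be set, a small abstraction of the optimal Q-function, of any of the kinds in Theorem 2, is enough for learning a nearly hierarchically optimal policy in polynomial time. The learner needs a bound on the size of the abstraction, but not the abstraction itself. This covers three-part decompositions with small tables. When the abstraction is a subset of the variables, explicit tables can be recovered afterwards.

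The polynomials have high degree, and we have not tested the algorithm experimentally, so a faster decoder would be valuable. Our bound also depends on the product of the component table sizes. That is acceptable for three components but not for a decomposition with one component per level of a deep hierarchy. Finally, Theorem 5(b) shows that some power to intervene is necessary. It leaves open how much is needed when, as in many programs, only some combinations of variable values are legal.
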